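# Estimating Polynomially Overcomplete Incoherent Dictionaries in Polynomial Time from the Magnitudes of a Fixed Gaussian Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—In phase retrieval with dictionary learning, a dictionary of $P$ atoms in $\mathbb C^N$ must be inferred from the output magnitudes of a mixing network. We study a single time-invariant Gaussian network with $M$ outputs, including the case $M\le N$, in which no snapshot can be phase retrieved on its own. We show that the number of atoms may be an arbitrary fixed power of $M$. The dictionary is assumed to be incoherent and to satisfy a spectral condition. The codes have independent, circular, non-Gaussian entries, whose laws are unknown apart from bounds on their cumulants. A polynomial-time algorithm then estimates the product of network and dictionary, up to the trivial ambiguities, with arbitrarily small limiting mean squared error. For a known network, random atoms, and Bernoulli–Gaussian codes with many more than $\sqrt N$ active entries, the limiting dictionary error can be brought arbitrarily close to $\max\{0,1-M/N\}$. This is optimal even for a receiver that observes all phases. The main tool is a least-squares projection that isolates a high-order cumulant of the unobserved field without accurately estimating the much larger contributions of lower order.

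## I. Introduction

Phase retrieval with dictionary learning seeks a dictionary $\mathbf D$ and sparse codes $\mathbf Z$ from magnitudes of linear functions of $\mathbf{DZ}$. It was proposed for imaging in [2] and developed further in [3]. Liu, Tillmann, Yang, Eldar and Pesavento [1] gave parallel algorithms with stationarity guarantees and applied them to blind channel estimation in random access. There, the $P$ atoms are the users' signatures at $N$ antennas, and the basic receiver measures $|\mathbf{ADZ}|$ through one fixed Gaussian network $\mathbf A\in\mathbb C^{M\times N}$.

The experiments in [1] use $M=4N$ and $16N$ snapshots. They become difficult at $P=N$, for which more spatial oversampling is suggested. Two problems are left open: conditions for recovery, and an initialization that avoids poor stationary points. Behind both lies the question of how many users can be identified efficiently with a given number of magnitude detectors.

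Existing guarantees do not cover the case of few detectors. Snapshot-by-snapshot phase retrieval needs about $2N$ of them even for generic signals [4]. For $M\le N$, every assignment of phases is consistent with some signal. Low-rank phase retrieval [5] draws a new network for each snapshot, and reference-free calibration of scattering media [6] uses known inputs. Algorithms for overcomplete independent component analysis and dictionary learning [7]–[9] need the linear mixtures themselves. The closest result on unknown quadratic maps is due to Chen, Li, Li and Zhang [10]. It concerns rotation-invariant inputs whose dimension is at most about the square root of the number of outputs.

In this paper, the number of sources may be any fixed power of the number of outputs. With phases, such a problem is handled by decomposing a cumulant tensor of large order $2r$. Without phases, this tensor contributes only a tiny correction to the intensity statistics, beneath a nonlinear expression in all lower-order cumulants. Subtracting that expression would require those cumulants to very high precision.

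We avoid the subtraction. On a set of $u$ detectors, the unwanted expression ranges over the image of a polynomial map with $O(u^{2r-1})$ parameters. The wanted tensor behaves like a Gaussian vector with order $u^{2r}$ independent entries. A least-squares fit therefore removes the former, however large it is, and absorbs only a fraction $O(\log u/u)$ of the latter. The residual of the fit is our estimate. Since $u$ is a constant, the nonconvex fit has constant cost.

The main contributions are as follows.

- For an unknown Gaussian network, we estimate $\mathbf{AD}$ in polynomial time from $M\ge P^\gamma$ detectors, for any fixed $\gamma>0$ (Theorem 1). The dictionary can be any incoherent one that satisfies a spectral condition. The sources are independent and circular, with cumulants of a known order of magnitude.
- If the network is known, $M$ is proportional to $N$, and $\|\mathbf D\|^2=O(P/N)$, we estimate $\mathbf D$ itself. No oversampling is needed (Theorem 2).
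- For random atoms and Bernoulli–Gaussian access with many more than $\sqrt N$ active users, we determine the optimal limiting error. Given polynomially many snapshots, it is the same with and without phases (Corollary 3).

These are asymptotic guarantees for the error averaged over atoms. We do not claim exact recovery of every atom or recovery of the codes.

Several ingredients are borrowed. Obtaining phases from triple intensity correlations goes back to intensity interferometry [11]. Covering bounds for polynomial images are well established; see [12]. Our tensor decomposition adapts the random contractions and spectral truncation of [9], [13].

Section II states the model. Sections III and IV describe the algorithms for unknown and known networks. Section V gives the guarantees, Section VI applies them to random access, and Section VII concludes. The longer proofs are in the appendices.

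## II. Notation and Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathsf F}$ for the Frobenius norm, and $\odot$ for the entrywise product. Also, $[M]=\{1,\dots,M\}$, $t_+=\max\{t,0\}$, and $\operatorname{sgn}z=z/|z|$ with $\operatorname{sgn}0=0$.

We consider sequences of instances with $P\to\infty$. Fix $\gamma\in(0,1)$, an even integer $r\ge12/\gamma$, and $C_0\ge1$. The constants $c,C$ and those in $O(\cdot)$ depend only on these three numbers. The symbol $o_{\mathbb P}(1)$ denotes convergence to zero in probability, with all tuning parameters fixed.

For two matrices with $P$ columns, define

$$
\operatorname{err}(\widehat{\mathbf D},\mathbf D)=\min_{\tau}\frac1P\sum_{p=1}^P\ \min_{t\in\mathbb C}\frac{\|t\widehat{\mathbf d}_{\tau(p)}-\mathbf d_p\|^2}{\|\mathbf d_p\|^2}\in[0,1],
$$

where $\tau$ ranges over permutations. For unit-norm atoms, this is the normalized squared error of [1] under the best matching.

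### B. Problem Formulation

We observe $I$ snapshots

$$
\mathbf Y=|\mathbf{ADZ}|+\mathbf W. \tag{1}
$$

Here $\mathbf A\in\mathbb C^{M\times N}$ has independent standard complex Gaussian entries, and $\mathbf D\in\mathbb C^{N\times P}$ is deterministic. The matrices $\mathbf A,\mathbf Z,\mathbf W$ are independent. The columns of $\mathbf Z$ and $\mathbf W$ are independent copies of vectors $\mathbf z$ and $\mathbf w$. Let $\kappa_{j,p}$ be the joint cumulant of $j$ copies of $z_p$ and $j$ copies of $\bar z_p$. We assume the following, for some $\theta\in(0,1]$ that may depend on $P$.

**(A1)** The atoms have unit norm, $|\mathbf d_p^{\mathsf H}\mathbf d_q|\le P^{-\gamma}$ for $p\ne q$, and $P^\gamma\le M\le P^{1/\gamma}$.

**(A2)** The $z_p$ are independent, have finite moments of order $12r$, and have laws invariant under phase rotation. Moreover,

$$
|\kappa_{j,p}|\le C_0\theta^{1-j}\quad(1\le j\le6r),\qquad
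|\kappa_{j,p}|\ge C_0^{-1}\theta^{1-j}\quad(j=1,r).
$$

**(A3)** $\|\mathbf D\|^2+\theta^{-1}=o(\|\mathbf D^{\mathsf H}\mathbf D\|_{\mathsf F})$.

**(A4)** The $w_m$ are real, independent and centered, with $\mathbb Ew_m^4\le C_0P^2$.

The parameter $\theta$ plays the role of the activity probability. The algorithms know $P,\theta,\gamma,r,C_0$. They do not know the source laws, which may differ between users. Assumption (A4) allows a constant signal-to-noise ratio. Negative entries of $\mathbf Y$ are kept as they are.

Put $\mathbf B=\mathbf{AD}$. Write $\mathbf B'\sim\mathbf B$ if $\mathbf B'=\boldsymbol\Phi\mathbf B$ or $\mathbf B'=\boldsymbol\Phi\overline{\mathbf B}$ for a diagonal unitary $\boldsymbol\Phi$. Such matrices produce the same law of observations.

## III. Proposed Algorithm for an Unknown Network

### A. Intensity Cumulants

Let $\mathbf v=\mathbf{Bz}$ and $\mathbf y=|\mathbf v|+\mathbf w$. For $S\subseteq[M]$ with $|S|\ge2$, let $c_S$ be the joint cumulant of $(y_m^2)_{m\in S}$, conditional on $\mathbf A$. Given $\mathbf v$, these variables are independent with means $|v_m|^2+\mathbb Ew_m^2$. Hence $c_S$ is also the joint cumulant of $(|v_m|^2)_{m\in S}$. The Leonov–Shiryaev formula [14] gives

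$$
c_S=\sum_\pi\prod_{(\alpha;\beta)\in\pi}K_{\alpha;\beta},\qquad
K_{\alpha;\beta}=\sum_p\kappa_{|\alpha|,p}\prod_{m\in\alpha}b_{mp}\prod_{n\in\beta}\bar b_{np}. \tag{2}
$$

Here $\pi$ partitions the $2|S|$ symbols $v_m,\bar v_m$. A block $(\alpha;\beta)$ contains $v_m$ for $m\in\alpha$ and $\bar v_n$ for $n\in\beta$. By circularity only blocks with $|\alpha|=|\beta|$ contribute, and we call this number their *order*. The sum is over connected partitions: the symbols of a nonempty proper subset of $S$ never form a union of blocks. In particular, if $|\pi|\ge2$, every block has $\alpha\ne\beta$.

For $m\in\alpha\cap\beta$, substitute $|b_{mp}|^2=1+(|b_{mp}|^2-1)$. A block of order $j$ then splits into *pieces*

$$
\sum_p\kappa_{j,p}\prod_{m\in\alpha'}b_{mp}\prod_{n\in\beta'}\bar b_{np}\prod_{l\in J}(|b_{lp}|^2-1), \tag{3}
$$

where $\alpha'=\alpha\setminus\beta$, $\beta'=\beta\setminus\alpha$ and $J\subseteq\alpha\cap\beta$. A piece is labeled by $(j,\alpha',\beta',J)$. It is *short* if $|\alpha'|+|\beta'|+|J|<2r$, and *long* otherwise.

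Let $\boldsymbol\Sigma=\sum_p\kappa_{1,p}\mathbf d_p\mathbf d_p^{\mathsf H}$ and $\nu=\|\boldsymbol\Sigma\|_{\mathsf F}$. By (A2), $\nu$ is within a constant factor of $\|\mathbf D^{\mathsf H}\mathbf D\|_{\mathsf F}$. Define

$$
H_{mn}=\frac{K_{m;n}}\nu\quad(m\ne n),\qquad H_{mm}=0,\qquad
X_{\alpha;\beta}=\frac{\theta^{r-1}}{\sqrt P}K_{\alpha;\beta},
$$

where $\alpha,\beta$ in the last expression are disjoint $r$-sets. The array $X$ is our target.

Suppose $|S|=3r$. Let $F_S(\mathbf x)$ be the sum of those terms in the expansion of (2) that contain only short pieces, viewed as a polynomial in the vector $\mathbf x$ of short pieces. It has integer coefficients and degree at most $3r$, and it does not depend on the instance.

Call a connected partition a *flower* if it has one block $(\alpha;\beta)$ of order $r$ with $\alpha\cap\beta=\emptyset$, and $2r$ blocks of order one. Set

$$
L_S=\sum_{\text{flowers }\pi}X_{\alpha;\beta}\prod_{(m;n)\in\pi}H_{mn},\qquad
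\sigma=\theta^{1-r}\sqrt P\,\nu^{2r}.
$$

To estimate $c_S$, write it as a polynomial in moments and evaluate the moments in each product on different snapshots. Averaging over disjoint batches of $3r$ snapshots gives an unbiased estimate $\widehat c_S$. We use $I=P^{6r+1}$ snapshots.

**Lemma 1.** There are deterministic numbers $k_2,k_3$ such that

$$
\begin{aligned}
\widehat c_{mn}&=k_2+\nu^2\big(|H_{mn}|^2+o(1)\big),\\
\widehat c_{mnl}&=k_3+\nu^3\big(2\Re(H_{mn}H_{nl}H_{lm})+o(1)\big),\\
\widehat c_S&=F_S(\mathbf x)+\sigma\big(L_S+o(1)\big),\qquad |S|=3r.
\end{aligned}\tag{4}
$$

The errors tend to zero in mean square, uniformly over the index sets.

*Proof:* See Appendix A.

### B. Covariance Estimation

Let $\widehat c_{(2)}$ and $\widehat c_{(3)}$ be the averages of $\widehat c_S$ over all pairs and all triples. Let $\widehat\nu^{\,4}$ be the empirical variance over pairs, and put

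$$
s_{mn}=1+\frac{\widehat c_{mn}-\widehat c_{(2)}}{\widehat\nu^2},\qquad
t_{mnl}=\frac{\widehat c_{mnl}-\widehat c_{(3)}}{2\widehat\nu^3}.
$$

We construct a Hermitian matrix $\widehat{\mathbf H}$ with zero diagonal. For distinct $m,n\ge2$, set

$$
\widehat H_{1m}=\sqrt{(s_{1m})_+},\qquad
\Re\widehat H_{mn}=\frac{t_{1mn}}{\widehat H_{1m}\widehat H_{1n}},\qquad
|\Im\widehat H_{mn}|=\sqrt{\big(s_{mn}-(\Re\widehat H_{mn})^2\big)_+}.
$$

Undefined quotients are set to zero. The signs of the imaginary parts are chosen by matching the real parts of triangle products to the $t$'s:

1. Take $\Im\widehat H_{23}\ge0$.
2. For $m\ge4$, choose the signs for $\widehat H_{2m}$ and $\widehat H_{3m}$ that best match $t_{23m}$.
3. For $4\le m<n$, choose the sign for $\widehat H_{mn}$ that best matches $t_{2mn}$.

Choose $\mathbf B'\sim\mathbf B$ whose matrix $\mathbf H'$ satisfies $H'_{1m}\ge0$ for all $m$ and $\Im H'_{23}\ge0$. Let $X'$ be its target array.

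**Lemma 2.** We have $\widehat\nu/\nu=1+o_{\mathbb P}(1)$ and $\widehat H_{mn}=H'_{mn}+o_{\mathbb P}(1)$. The error probabilities tend to zero uniformly in $m,n$.

*Proof:* See Appendix B.

### C. Removal of the Lower-Order Terms

Fix an integer $u\ge6r$ and a set $U\subseteq[M]$ of size $u$. There are $R=u!/(u-2r)!$ tuples $\mathbf m=(m_1,\dots,m_r;n_1,\dots,n_r)$ of distinct elements of $U$. We regard the restriction of $X$ to these tuples as a vector $X_U\in\mathbb C^R$.

For an array $\mathbf f$ indexed by the $3r$-subsets of $U$, define

$$
(\mathcal A_{\mathbf H}\mathbf f)_{\mathbf m}
=\operatorname*{avg}_{h_1,\dots,h_r}\ f_{\mathbf m\cup\{h_1,\dots,h_r\}}\prod_{l=1}^rH_{m_lh_l}H_{h_ln_l}. \tag{5}
$$

The average is over tuples of distinct *helpers* $h_l\in U$ outside $\mathbf m$. Its purpose is to select one flower from $L_S$.

Write $F=(F_S)_{S\subseteq U,\,|S|=3r}$, and now allow its arguments to be arbitrary complex numbers. Let $\mathcal V\subseteq\mathbb C^R$ be the closure of the image of $\mathcal A_{\widehat{\mathbf H}}\circ F$. With $\widehat\sigma=\theta^{1-r}\sqrt P\,\widehat\nu^{2r}$, compute

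$$
\mathbf g=\widehat\sigma^{-1}\mathcal A_{\widehat{\mathbf H}}\widehat{\mathbf c},\qquad
\widehat{\mathbf f}\in\arg\min_{\mathbf f\in\mathcal V}\|\mathbf g-\mathbf f\|,\qquad
\widehat X_U=\mathbf g-\widehat{\mathbf f}. \tag{6}
$$

Ties are broken lexicographically. The following estimate is the central step of the paper.

**Lemma 3.** For fixed $u$,

$$
\limsup_{P\to\infty}\ \max_U\ \mathbb E\min\Big\{1,\frac{\|\widehat X_U-X'_U\|^2}{R}\Big\}\le\frac{C\log u}{u}.
$$

*Proof:* See Appendix C.

### D. Extraction of the Atoms

For a vector $\mathbf x$, write $\mathbf x^{[4]}=\mathbf x\otimes\mathbf x\otimes\bar{\mathbf x}\otimes\bar{\mathbf x}$. Grouping the $2r$ indices of $X'$ into four groups gives, approximately, a weighted sum of such tensors with nearly orthogonal components. We decompose it by the following result.

**Lemma 4.** Let $\mathbf x_1,\dots,\mathbf x_P\in\mathbb C^n$ be orthonormal, with $n\le P^C$. Let $T=\sum_p\lambda_p\mathbf x_p^{[4]}$, with real weights $c\le|\lambda_p|\le C$. For every sufficiently small fixed $\xi>0$, there is a randomized algorithm with the following property. Given $\widehat T$ with $\|\widehat T-T\|_{\mathsf F}\le\xi^2\sqrt P$, it returns $P$ unit vectors whose error relative to $(\mathbf x_p)$ is $O(\xi^2)$, with probability $1-o(1)$. Its running time is polynomial in $P$, with exponent independent of $\xi$.

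*Proof:* See Appendix D, which also specifies the algorithm.

> **Algorithm 1** (parameters $u,\xi$)
>
> 1. Compute $\widehat c_S$ for $|S|\in\{2,3,3r\}$, and then $\widehat\nu$ and $\widehat{\mathbf H}$.
> 2. For each tuple $\mathbf m$ of $2r$ distinct indices, draw a uniform $u$-set $U$ containing it and take entry $\mathbf m$ of $\widehat X_U$ in (6). Project this entry onto the disk of radius $u^{1/4}$ and round it to accuracy $1/u$. Call the result $\widehat X_{\mathbf m}$. Set entries with repeated indices to zero.
> 3. Reshape $\widehat T=\sqrt P\,M^{-r}\widehat X$ into a four-way tensor of side $M^{r/2}$ and apply Lemma 4.
> 4. Reshape each output into an $M\times M^{r/2-1}$ matrix. Return the leading left singular vectors as the columns of $\widehat{\mathbf B}$.

## IV. Proposed Algorithm for a Known Network

To pass from $\widehat{\mathbf B}$ to the dictionary, the row phases and the conjugation must be resolved. For $M\le N$, the range of $\mathbf A$ imposes no constraint on them. We use instead the correlation between the entries of $\mathbf A\boldsymbol\Sigma\mathbf A^{\mathsf H}$ and those of the known matrix $\mathbf{AA}^{\mathsf H}$.

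> **Algorithm 2** (parameters $u,\xi,t$)
>
> 1. Run Algorithm 1.
> 2. Form $\mathbf Q=\operatorname{sgn}(\widehat{\mathbf H})\odot\overline{\operatorname{sgn}(\mathbf{AA}^{\mathsf H})}$. If conjugating $\widehat{\mathbf H}$ increases $\|\mathbf Q\|$, conjugate both $\widehat{\mathbf H}$ and $\widehat{\mathbf B}$ and recompute $\mathbf Q$.
> 3. Let $\mathbf q$ be a leading eigenvector of $\mathbf Q$, and put $\boldsymbol\Psi=\operatorname{diag}(\operatorname{sgn}\bar q_m)$.
> 4. Return $\widehat{\mathbf D}=\mathbf A_t^\dagger\boldsymbol\Psi\widehat{\mathbf B}$, where $\mathbf A_t^\dagger$ inverts only the singular values of $\mathbf A$ that are at least $t\sqrt N$.

## V. Consistency and Complexity

### A. Error Analysis

The expectations below are over the network, the data and the randomness of the algorithm.

**Theorem 1.** Assume (A1)–(A4), and let $\delta>0$. There are parameters $u,\xi$, depending only on $\delta,\gamma,r,C_0$, for which Algorithm 1 satisfies

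$$
\limsup_{P\to\infty}\ \mathbb E\min_{\mathbf B'\sim\mathbf B}\operatorname{err}(\widehat{\mathbf B},\mathbf B')\le\delta.
$$

It uses $P^{6r+1}$ snapshots and at most $C_\delta P^C$ arithmetic operations, where $C$ is independent of $\delta$.

*Proof:* See Appendix E for the error and Section V-B for the operation count.

For example, take $\mathbf D=\mathbf I_P$ and $\theta\sqrt P\to\infty$. Theorem 1 then performs independent component analysis from the magnitudes of only $P^\gamma$ unknown Gaussian mixtures of $P$ sources.

**Theorem 2.** Assume in addition that $C_0^{-1}N\le M\le C_0N$ and $\|\mathbf D\|^2\le C_0P/N$. For every $\delta>0$, the parameters of Algorithm 2 can be chosen so that

$$
\limsup_{P\to\infty}\Big[\mathbb E\operatorname{err}(\widehat{\mathbf D},\mathbf D)-(1-M/N)_+\Big]\le\delta.
$$

The sample and operation bounds have the same form as in Theorem 1.

*Proof:* See Appendix F.

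### B. Computational Complexity

We count real arithmetic operations and comparisons. Roots, singular vectors and semidefinite programs are computed to inverse-polynomial accuracy, which is absorbed in the error terms.

The cumulant estimates cost $O(M^{3r}I)$ operations. For fixed $u$ and $r$, the minimizer in (6) is a fixed semialgebraic function of $\mathbf g$ and the entries of $\widehat{\mathbf H}$ on $U$. After projection and rounding, the entry used in step 2 takes finitely many values. By quantifier elimination [15], it is determined by the signs of a fixed finite list of polynomials. Step 2 therefore costs $C_uM^{2r}$ operations. The remaining steps are linear algebra and Lemma 4.

Only the prefactor depends on $\delta$. Both the prefactor and the exponent are very large, so the algorithms establish tractability and are not proposed for practical use.

## VI. Application to Random Access

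In the model of [1], each user is active with probability $\theta=L/P$ and then sends a complex Gaussian symbol. We scale the symbols so that $\mathbb E|z_p|^2=1$, and we normalize the signatures.

**Corollary 3.** Fix $k\ge1$. Let $N/2\le P\le N^k$ and $M/N\to a\in(0,\infty)$. Let the atoms be uniform on the unit sphere, independent of each other and of $\mathbf A,\mathbf Z,\mathbf W$. Let the codes be Bernoulli–Gaussian with known activity probability $\theta$, and assume (A4). Suppose that either $\theta\in(0,1)$ is fixed, or $\theta\to0$ and $L/\sqrt N\to\infty$.

1. For every $\delta>0$, Algorithm 2 attains limiting expected error at most $(1-a)_++\delta$, with polynomial time and sample size.
2. Every estimator has limiting expected error at least $(1-a)_+$, even if it is also given $\mathbf A$, $\mathbf{AD}$ and $\mathbf Z$.

*Proof:* With probability tending to one, the coherence is $O(\sqrt{\log P/N})$ and $\|\mathbf D\|^2=O(P/N)$. Condition on such a dictionary and take $\gamma=1/(3k)$. Then (A1) holds. So does (A3), because $\|\mathbf D^{\mathsf H}\mathbf D\|_{\mathsf F}\ge P/\sqrt N$.

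For (A2), note that

$$
\log\mathbb Ee^{sz_p+t\bar z_p}=\log(1-\theta+\theta e^{st/\theta}).
$$

Hence $\kappa_{j,p}=j!\,\theta^{-j}\chi_j(\theta)$, where $\chi_j(\theta)=\theta+O_j(\theta^2)$ is the $j$th Bernoulli cumulant. If $\theta\to0$, any even $r\ge12/\gamma$ works.

For fixed $\theta$, infinitely many even-order $\chi_j(\theta)$ are nonzero. Otherwise $(1-\theta+\theta e^t)(1-\theta+\theta e^{-t})$ would be the exponential of a polynomial, although it has complex zeros. A suitable $r$ thus exists, and Theorem 2 gives the first claim.

For the second claim, let $a<1$, and let $\boldsymbol\Pi$ project onto the row space of $\mathbf A$. Given the stated information, each $(\mathbf I-\boldsymbol\Pi)\mathbf d_p$ is uniform on a sphere in $\ker\mathbf A$. Normalize the estimated atoms. Since $\log P=o(N)$, a union bound gives

$$
\max_{p,q}|\widehat{\mathbf d}_q^{\mathsf H}(\mathbf I-\boldsymbol\Pi)\mathbf d_p|=o_{\mathbb P}(1),\qquad
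\max_p\|\boldsymbol\Pi\mathbf d_p\|^2=a+o_{\mathbb P}(1).
$$

Every squared correlation between an estimated and a true atom is therefore at most $a+o_{\mathbb P}(1)$. ∎

## VII. Conclusion

Under (A1)–(A4), a fixed Gaussian network with magnitude detectors suffices to estimate a polynomially overcomplete mixture in polynomial time. In the random access model of Corollary 3, arbitrarily small limiting dictionary error is possible exactly when the limiting ratio $M/N$ is at least one, as it is for a coherent receiver. Spatial oversampling can thus be replaced entirely by polynomially many snapshots.

Three questions remain open in this overcomplete regime. The first is whether every atom can be recovered to inverse-polynomial accuracy, for instance by starting a local method such as those of [1] from our estimate. The second is how many snapshots are necessary. The third concerns $L=O(\sqrt N)$, where the expansion (4) is no longer available.

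## Appendix A: Proof of Lemma 1

The rows of $\mathbf B$ are independent circular Gaussian vectors. Put $\Gamma_{pq}=\mathbb Eb_{mp}\bar b_{mq}=\mathbf d_q^{\mathsf H}\mathbf d_p$ and $\mu=P^{-\gamma}$. Then $\mathbb E(|b_{mp}|^2-1)(|b_{mq}|^2-1)=|\Gamma_{pq}|^2$, so the piece (3) has second moment

$$
\sum_{p,q}\kappa_{j,p}\kappa_{j,q}|\Gamma_{pq}|^{2|\alpha'|+2|J|}. \tag{7}
$$

A nonconstant piece therefore has $L^2$ norm $O(\theta^{1-j}\nu)$. For a long piece, the exponent in (7) is at least $2r$. Since $P\mu^{2r}\le1$, its norm is $O(\theta^{1-j}\sqrt P)$.

By Gaussian hypercontractivity [16], all fixed $L^q$ norms of a polynomial of bounded degree are comparable. The orders of the blocks of $\pi$ sum to $|S|$. Hölder's inequality thus bounds the $L^2$ norm of a product of nonconstant pieces by

$$
O\big(\theta^{|\pi|-|S|}\nu^{|\pi|}\big). \tag{8}
$$

If one piece is long, one factor $\nu$ can be replaced by $\sqrt P$. Constant pieces occur only when $|\pi|=1$.

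For $|S|=2,3$, the partitions into blocks of order one give the main terms in (4), and the constant piece gives $k_{|S|}$. By (8), all other terms are $O(\nu^{|S|}/(\theta\nu))$. They are negligible because $\theta\nu\to\infty$.

For $|S|=3r$, a term with a long piece has norm

$$
O\big(\sigma(\theta\nu)^{|\pi|-2r-1}\big).
$$

A long piece requires a block of order at least $r$, so $|\pi|\le2r+1$. Equality forces that block to have order $r$ and $2r$ distinct indices, and all other blocks to have order one. These terms sum to $\sigma L_S$. All other terms with a long piece are $o(\sigma)$.

It remains to bound the sampling error. For large $P$, (A3) gives $\theta^{-1}\le\|\mathbf D^{\mathsf H}\mathbf D\|_{\mathsf F}\le P$. The conditional cumulant $\sum_p\kappa_{j,p}|b_{mp}|^{2j}$ of $v_m$ is therefore $O(P^j)$ in every fixed $L^q$. The moment–cumulant formula yields $\mathbb E|v_m|^{12r}=O(P^{6r})$.

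By Hölder's inequality and (A4), a product of at most $3r$ squared observations from distinct detectors has second moment $O(P^{6r})$. Hence $\mathbb E|\widehat c_S-c_S|^2=O(P^{6r}/I)=O(1/P)$. This is negligible, as $\nu$ and $\sigma$ tend to infinity. ∎

## Appendix B: Gaussian Limits and Proof of Lemma 2

We use the fourth moment theorem of Nualart and Peccati, in the multivariate form of Peccati and Tudor [16, Thms. 5.2.7 and 6.2.3]. Consider a sequence of random vectors of fixed dimension, each coordinate of which lies in a Wiener chaos of fixed order. If the covariance converges and each coordinate has fourth cumulant tending to zero, then the vectors converge in law to a Gaussian vector.

Our asymptotic claims can be checked along subsequences. We may therefore assume that the bounded variances and correlations below converge.

**Lemma 5.** On an index set of fixed size, take one representative from each conjugate pair among the variables $H_{mn}$, $m\ne n$, and $X_{\alpha;\beta}$. These converge jointly to independent circular Gaussians. The $H_{mn}$ have variance one, and the $X_{\alpha;\beta}$ have a common variance in $[c,C]$.

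If $N\to\infty$, put $H^A_{mn}=(\mathbf{AA}^{\mathsf H})_{mn}/\sqrt N$. The pairs $(H_{mn},H^A_{mn})$, $m<n$, then converge to independent circular Gaussian pairs with unit variances and correlation $\varrho=\lim\operatorname{tr}\boldsymbol\Sigma/(\nu\sqrt N)$.

*Proof:* Each variable is real-multilinear in distinct rows of $\mathbf A$. Its real and imaginary parts thus lie in a chaos of order $2$ or $2r$. Invariance under phase rotations of the rows shows that each variable is circular and that variables with different index patterns are uncorrelated. For a circular variable $V$, the fourth cumulant condition reads $\mathbb E|V|^4-2(\mathbb E|V|^2)^2\to0$.

Conditioning on one row gives $\mathbb E|H_{mn}|^2=1$ and

$$
\mathbb E|H_{mn}|^4=2+2\operatorname{tr}(\boldsymbol\Sigma^4)/\nu^4.
$$

The last term is at most $2\|\boldsymbol\Sigma\|^2/\nu^2$, which tends to zero by (A3). The same calculation with $\boldsymbol\Sigma=\mathbf I$ applies to $H^A_{mn}$. Also, $\mathbb EH_{mn}\overline{H^A_{mn}}=\operatorname{tr}\boldsymbol\Sigma/(\nu\sqrt N)$.

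Put $\ell_p=\theta^{r-1}\kappa_{r,p}$. By (7), $\mathbb E|X_{\alpha;\beta}|^2=P^{-1}\sum_p\ell_p^2+o(1)$. Wick's formula, applied to each row, gives

$$
\mathbb E|X_{\alpha;\beta}|^4=P^{-2}\sum_{p_1,\dots,p_4}\ell_{p_1}\ell_{p_2}\ell_{p_3}\ell_{p_4}\,|f+g|^{2r},
$$

where $f=\Gamma_{p_1p_2}\Gamma_{p_3p_4}$ and $g=\Gamma_{p_1p_4}\Gamma_{p_3p_2}$. The terms $|f|^{2r}$ and $|g|^{2r}$ contribute $2(\mathbb E|X_{\alpha;\beta}|^2)^2$.

By symmetry, it remains to bound the contribution of $|f|^j|g|^{2r-j}$ for $r\le j<2r$. Indices with $p_1\ne p_2$ or $p_3\ne p_4$ contribute $O(P^2\mu^r)$. For the other indices $|g|=|\Gamma_{p_1p_3}|^2$, and they contribute $O(P^{-1}+\mu^2)$. Both bounds tend to zero. ∎

*Proof of Lemma 2:* Consider the averages of $|H_{mn}|^2$, $|H_{mn}|^4$ and $\Re(H_{mn}H_{nl}H_{lm})$ over distinct indices. Terms with disjoint indices are independent and all fixed moments are bounded, so these averages have variance $O(1/M)$. By Lemma 5, their means tend to $1$, $2$ and $0$. Lemma 1 now gives $\widehat\nu/\nu=1+o_{\mathbb P}(1)$ and

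$$
s_{mn}=|H'_{mn}|^2+o_{\mathbb P}(1),\qquad
t_{mnl}=\Re(H'_{mn}H'_{nl}H'_{lm})+o_{\mathbb P}(1).
$$

The entry $\widehat H_{mn}$ is a fixed function of these quantities on $\{1,2,3,m,n\}$. Evaluate this function on the exact invariants of the Gaussian limit. Almost surely, the denominators and the imaginary parts to be determined are nonzero.

The competing values in step 2 are a common positive multiple of $\cos(\phi_1\pm\phi_2\pm\phi_3)$, with independent continuous angles. Those in step 3 are a common positive multiple of $\cos(\phi_1\pm\phi_2)$. In each step they are almost surely distinct. The function therefore returns the correct entry and is continuous at almost every limiting input. The continuous mapping theorem proves the claim.

Finally, the rows of $\mathbf B$ are identically distributed and the errors in Lemma 1 are uniform. Thus the convergence is uniform in $m,n$. ∎

## Appendix C: Proof of Lemma 3

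**Step 1: Reduction to $\mathbf B'=\mathbf B$.** Replacing $\widehat H_{mn}$ by $\phi_m\widehat H_{mn}\bar\phi_n$, with $|\phi_m|=1$, multiplies entry $\mathbf m$ of (5) by $\prod_l\phi_{m_l}\bar\phi_{n_l}$. The array $X$ transforms in the same way under these row phases. Conjugating $\widehat{\mathbf H}$ conjugates $\mathbf g$ and $\mathcal V$, since $\widehat{\mathbf c}$ and the coefficients of $F$ are real.

These operations preserve distances, and our bound will hold for every minimizer in (6). We may therefore undo them in the analysis. Thus $\widehat{\mathbf H}=\mathbf H+o_{\mathbb P}(1)$ on $U$, and the target is $X_U$.

**Step 2: A deterministic bound.** Multiplying each short piece of order $j$ by $t^j$ multiplies $F$ by $t^{3r}$. Hence

$$
\mathbf f_0=\widehat\sigma^{-1}\mathcal A_{\widehat{\mathbf H}}F(\mathbf x)\in\mathcal V
$$

for the true short pieces $\mathbf x$. This membership is exact, whatever the errors in $\widehat{\mathbf H}$ and $\widehat\sigma$.

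The entries of $\mathbf H$ and $X$ on $U$ are bounded in probability. Lemmas 1 and 2 therefore give

$$
\mathbf g=\mathbf f_0+X_U+\mathbf e,\qquad
\mathbf e=\mathbf e_0+o_{\mathbb P}(1),\qquad
\mathbf e_0=\mathcal A_{\mathbf H}(L_S)_S-X_U.
$$

Let $\mathcal C$ be the closure of the set of all vectors $\mathcal A_{\mathbf G}(F(\mathbf x')-F(\mathbf x''))$, where the matrix $\mathbf G$ and the vectors $\mathbf x',\mathbf x''$ are arbitrary. This deterministic set depends only on $u$ and $r$. Define the 1-Lipschitz function

$$
\omega(\mathbf a)=\sup_{\mathbf s\in\mathcal C\setminus\{0\}}\frac{|\mathbf s^{\mathsf H}\mathbf a|}{\|\mathbf s\|}.
$$

The vector $\mathbf s=\widehat{\mathbf f}-\mathbf f_0$ lies in $\mathcal C$. Minimality gives $\|X_U+\mathbf e-\mathbf s\|\le\|X_U+\mathbf e\|$, and hence

$$
\|\mathbf s\|^2\le2\Re\,\mathbf s^{\mathsf H}(X_U+\mathbf e)\le2\|\mathbf s\|\big(\omega(X_U)+\|\mathbf e\|\big).
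$$

Since $\widehat X_U-X_U=\mathbf e-\mathbf s$, we obtain

$$
\|\widehat X_U-X_U\|\le2\omega(X_U)+3\|\mathbf e_0\|+o_{\mathbb P}(1). \tag{9}
$$

The first two terms are fixed continuous functions of the variables in Lemma 5. It therefore suffices to prove, **for the Gaussian limit**, that

$$
\mathbb E\,\omega(X_U)^2=O(u^{2r-1}\log u),\qquad
\mathbb E\|\mathbf e_0\|^2=O(u^{2r-1}). \tag{10}
$$

**Step 3: The first bound in (10).** There are $O(u^{2r-1})$ short pieces on $U$. Thus $\mathcal C$ is the closure of the image of a real polynomial map $\mathbf s:\mathbb R^k\to\mathbb R^n$, with $k=O(u^{2r-1})$, $n=2R$, and degree at most $5r$.

By Warren's bound [17], any $m$ real polynomials of degree at most $\Delta$ in $k$ variables have at most $(8e\Delta m)^k$ sign patterns in $\{-,0,+\}^m$. Apply it to

$$
s_i,\qquad n^2s_i^2-j^2\|\mathbf s\|^2\qquad(1\le i,j\le n).
$$

For $\mathbf s\ne0$, a sign pattern determines every coordinate of $\mathbf s/\|\mathbf s\|$ to within $1/n$. The directions of $\mathcal C$ therefore have an $n^{-1/2}$-net $\mathcal N$ of unit vectors, with $\log|\mathcal N|=O(k\log n)$. Consequently,

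$$
\omega(X_U)\le\max_{\mathbf a\in\mathcal N}|\mathbf a^{\mathsf H}X_U|+n^{-1/2}\|X_U\|.
$$

Each independent Gaussian occurs, possibly conjugated, in $2(r!)^2$ entries of $X_U$. The covariance of $X_U$ thus has norm $O(1)$. A union bound shows that the maximum has second moment $O(k\log n)$, while the last term has second moment $O(1)$. This proves the first bound.

**Step 4: The second bound in (10).** Fix $\mathbf m$ and write

$$
(\mathcal A_{\mathbf H}(L_S)_S)_{\mathbf m}=\sum_{\alpha,\beta}q_{\alpha;\beta}(\mathbf H)X_{\alpha;\beta}.
$$

Call $(\{m_l\};\{n_l\})$ the target block. The $X_{\alpha;\beta}$ are uncorrelated and independent of $\mathbf H$, so

$$
\mathbb E|e_{0,\mathbf m}|^2\le C\sum_{\alpha,\beta}\mathbb E\big|q_{\alpha;\beta}-\mathbf 1_{(\alpha;\beta)\text{ is the target}}\big|^2. \tag{11}
$$

Suppose first that $\alpha\cup\beta$ contains $j\ge1$ indices outside $\mathbf m$. These must be helpers, which happens for a fraction $O(u^{-j})$ of the helper tuples. Hence $\mathbb E|q_{\alpha;\beta}|^2=O(u^{-2j})$. There are $O(u^j)$ such blocks, so their total contribution to (11) is $O(1/u)$.

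There remain $O(1)$ blocks, whose indices are exactly those of $\mathbf m$. Condition on the entries of $\mathbf H$ between these indices. Consider the monomial of one flower multiplied by the weight in (5). By circularity, its conditional mean vanishes unless each factor $H_{m_lh_l}$ and $H_{h_ln_l}$ is matched by its conjugate.

Such a matching requires the blocks $(h_l;m_l)$ and $(n_l;h_l)$ for all $l$. These are all $2r$ blocks of order one, so the remaining block is the target. Exactly one flower thus has nonzero conditional mean, namely

$$
\mathbb E\prod_l|H_{m_lh_l}|^2|H_{h_ln_l}|^2=1.
$$

Terms with disjoint helper tuples are conditionally independent. Only a fraction $O(1/u)$ of the pairs of helper tuples intersect, and each term has bounded second moment. These blocks therefore also contribute $O(1/u)$ to (11).

Summing over $\mathbf m$ proves (10). Since $R\ge cu^{2r}$, the lemma follows from (9) and Lemma 5. ∎

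## Appendix D: Proof of Lemma 4

For a matrix $\mathbf G$, define $T[\mathbf G]_{ac}=\sum_{b,d}T_{abcd}\bar G_{bd}$, and write $T(\mathbf x)=T[\mathbf{xx}^{\mathsf H}]\mathbf x$. An *unfolding* is one of the four $n\times n^3$ reshapings of a tensor.

**Step 1: Spectral truncation.** Each unfolding of $T$ has norm at most $C$. As in [13], cap the singular values of the four unfoldings of $\widehat T$ at $C$, one after another.

Each operation is a Euclidean projection onto a convex set containing $T$, so it does not increase the error. It also acts as a contraction in a single mode, so it does not increase the norms of the other unfoldings. Afterwards $E=\widehat T-T$ has unfoldings of norm $O(1)$, and $\|E\|_{\mathsf F}^2\le\xi^4P$.

Call $q$ *good* if contracting $E$ in any single mode with $\bar{\mathbf x}_q$ (modes 1, 2) or $\mathbf x_q$ (modes 3, 4) leaves Frobenius norm at most $\xi$. By Bessel's inequality, at most $4\xi^2P$ indices are not good.

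**Step 2: Random starts.** Draw a standard complex Gaussian matrix $\mathbf G$ and take a leading left singular vector of $\widehat T[\mathbf G]$. The matrix Gaussian series inequality [18] gives

$$
\mathbb P\big(\|\widehat T[\mathbf G]\|\ge t\big)\le2n\,e^{-t^2/(2C^2)},
$$

since its variance parameter is the larger of the squared norms of unfoldings 1 and 3.

For a good $q$, write $\mathbf G=g\mathbf x_q\mathbf x_q^{\mathsf H}+\mathbf G'$, where $g=\mathbf x_q^{\mathsf H}\mathbf G\mathbf x_q$ is independent of $\mathbf G'$. The tail bound and the triangle inequality give $\|\widehat T[\mathbf G']\|=O(\sqrt{\log P})$ with probability at least $1/2$. Independently, $|g|\ge C_1\sqrt{\log P}$ with probability $P^{-C_1^2}$. Also,

$$
\|\widehat T[\mathbf x_q\mathbf x_q^{\mathsf H}]-\lambda_q\mathbf x_q\mathbf x_q^{\mathsf H}\|\le\xi.
$$

When both events occur, the singular vector is within $O(\xi+1/C_1)$ of the line $\mathbb C\mathbf x_q$.

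Fix a small constant $s_0$, and then a large $C_1$, both independent of $\xi$. Make $\lceil P^{C_1^2+1}\rceil$ draws. With probability $1-o(1)$, every good line has a start within distance $s_0$. For the analysis, designate one such start for each good $q$.

**Step 3: Power iteration.** Apply $\mathbf x\leftarrow\widehat T(\mathbf x)/\|\widehat T(\mathbf x)\|$ to every start $\lceil\log_2P\rceil$ times, discarding a run if a denominator vanishes. If $\mathbf x=a\mathbf x_q+\mathbf r$ with $\mathbf r\perp\mathbf x_q$ and $\|\mathbf r\|=s\le s_0$, then

$$
\widehat T(\mathbf x)=\lambda_q|a|^2a\,\mathbf x_q+O(\xi+s^3).
$$

Indeed, the terms of $E(\mathbf x)$ containing $\mathbf x_q$ are $O(\xi)$. Its remaining term and the other components of $T$ contribute $O(s^3)$. For small $s_0$ and $\xi$, the designated runs stay within $s_0$ of their lines and end within $O(\xi)$.

We also need a spectral bound for these runs. At iteration $i$, let $\mathbf R_i$ have their remainders $\mathbf r$ as columns. Form the matrix with columns $\bar{\mathbf x}\otimes\mathbf x\otimes\mathbf x$ and expand it into eight terms. The seven terms containing a factor $\mathbf x_q$ or $\bar{\mathbf x}_q$ have orthogonal columns and norm at most one. The eighth has norm at most $s_0^2\|\mathbf R_i\|$, by Schur's product inequality for Gram matrices.

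Applying the first unfolding of $\widehat T$ and normalizing gives

$$
\|\mathbf R_{i+1}\|\le C+Cs_0^2\|\mathbf R_i\|\le C+\tfrac12\|\mathbf R_i\|.
$$

Since $\|\mathbf R_0\|\le\sqrt P$, the final designated vectors satisfy

$$
\sum\mathbf{xx}^{\mathsf H}\preceq C_2\mathbf I. \tag{12}
$$

**Step 4: Testing.** Retain a final vector $\mathbf x$ if $\lambda=\mathbf x^{\mathsf H}\widehat T(\mathbf x)$ satisfies

$$
|\lambda|\ge c/2,\qquad
\|\widehat T[\mathbf{xx}^{\mathsf H}]-\lambda\mathbf{xx}^{\mathsf H}\|\le C_3\xi.
$$

For a suitable $C_3$, all designated vectors pass. For any retained $\mathbf x$ and any good $q$, evaluating $\widehat T[\mathbf{xx}^{\mathsf H}]\mathbf x_q$ in two ways gives

$$
\lambda(\mathbf x^{\mathsf H}\mathbf x_q)\mathbf x=\lambda_q|\mathbf x^{\mathsf H}\mathbf x_q|^2\mathbf x_q+O(\xi).
$$

Hence $|\mathbf x^{\mathsf H}\mathbf x_q|\operatorname{dist}(\mathbf x,\mathbb C\mathbf x_q)=O(\xi)$. The squares of these two factors sum to one, so one factor is $O(\xi)$.

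The retained vectors therefore consist of one cluster within $O(\xi)$ of each good line, together with *stray* vectors whose correlation with every good component is $O(\xi)$.

**Step 5: Selection.** Let $\mathcal B(\mathbf x)$ be the set of retained $\mathbf x'$ with $|\mathbf x^{\mathsf H}\mathbf x'|\ge1/2$. For a cluster member, this set is exactly its cluster. For a stray, it contains only strays. Solve, to additive accuracy one, the semidefinite program

$$
\max_{w\ge0}\ \sum_{\mathbf x}w_{\mathbf x}\quad\text{s.t.}\quad
w(\mathcal B(\mathbf x))\le1\ \text{ for all }\mathbf x,\qquad
\sum_{\mathbf x}w_{\mathbf x}\mathbf{xx}^{\mathsf H}\preceq C_2\mathbf I.
$$

By (12), its value is at least the number of good indices.

Put $E'=\widehat T-\sum_{q\text{ good}}\lambda_q\mathbf x_q^{[4]}$, so that $\|E'\|_{\mathsf F}^2=O(\xi^2P)$. For a stray, the good components contribute only $O(\xi^2)$ to $\lambda$. Thus $|\langle E',\mathbf x^{[4]}\rangle|\ge c/4$. With $\mathbf E'$ the first unfolding of $E'$,

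$$
\frac{c^2}{16}\sum_{\mathbf x\text{ stray}}w_{\mathbf x}
\le\sum_{\mathbf x}w_{\mathbf x}\|\mathbf x^{\mathsf H}\mathbf E'\|^2
\le C_2\|E'\|_{\mathsf F}^2=O(\xi^2P).
$$

Each cluster has weight at most one. It follows that all but $O(\xi^2P)$ clusters have weight at least $1/2$.

Greedily choose a maximal family of vectors whose sets $\mathcal B(\mathbf x)$ are disjoint and have weight at least $1/2$. It contains exactly one vector from each of these clusters, and $O(\xi^2P)$ strays. Add or delete arbitrary unit vectors to obtain exactly $P$. All but $O(\xi^2P)$ components are then matched to within $O(\xi)$, so the error is $O(\xi^2)$. Every step has polynomial cost, with exponent independent of $\xi$. ∎

## Appendix E: Proof of Theorem 1

Choose a tuple $\mathbf m$ of distinct indices uniformly, and draw $U$ as in Algorithm 1. Given $U$, the tuple is uniform among the $R$ tuples in $U$. By Jensen's inequality and Lemma 3, the error $\Delta$ of its estimate before projection satisfies

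$$
\mathbb E\min\{1,|\Delta|^2\}\le C\log u/u+o(1).
$$

After projection onto the disk of radius $\Lambda=u^{1/4}$, the error is at most

$$
\min\{|\Delta|,2\Lambda\}+|X'_{\mathbf m}|\mathbf 1_{|X'_{\mathbf m}|>\Lambda}.
$$

Since $\mathbb E|X'_{\mathbf m}|^4=O(1)$, we obtain, including rounding,

$$
\mathbb E|\widehat X_{\mathbf m}-X'_{\mathbf m}|^2\le Cu^{-1/2}\log u+o(1). \tag{13}
$$

Let $\boldsymbol\beta_p=\mathbf b'_p/\|\mathbf b'_p\|$. By (A1), Gaussian concentration and a union bound, the following hold simultaneously for all indices with probability $1-o(1)$:

$$
\|\mathbf b_p\|^2/M=1+o(1),\qquad |\beta_{mp}|=o(1),\qquad
|\boldsymbol\beta_p^{\mathsf H}\boldsymbol\beta_q|\le P^{-\gamma/3}\quad(p\ne q).
$$

Work on this event, and define

$$
T=\sum_p\lambda_p\,\boldsymbol\beta_p^{\otimes r}\otimes\bar{\boldsymbol\beta}_p^{\otimes r},\qquad
\lambda_p=\theta^{r-1}\kappa_{r,p}\big(\|\mathbf b_p\|^2/M\big)^r.
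$$

Then $c\le|\lambda_p|\le C$, and $T=\sqrt P\,M^{-r}X'$ on tuples of distinct indices. The squared norm of $T$ on the tuples where two specified indices coincide is at most

$$
C\sum_{p,q}\Big(\sum_m|\beta_{mp}|^2|\beta_{mq}|^2\Big)|\boldsymbol\beta_p^{\mathsf H}\boldsymbol\beta_q|^{2r-2}=o(P).
$$

Setting the entries with repeated indices to zero is therefore harmless.

Because $r\ge12/\gamma$, the vectors $\boldsymbol\beta_p^{\otimes r/2}$ have pairwise correlations at most $P^{-2}$. Their Gram matrix is within $1/P$ of the identity. Polar decomposition gives orthonormal vectors $\mathbf x_p$, each within $O(1/P)$ of the corresponding tensor power. Replacing $T$ by $\sum_p\lambda_p\mathbf x_p^{[4]}$ changes it by $O(1)$ in Frobenius norm.

Choose $u$ so that the first term on the right of (13) is at most $\xi^6$. By Markov's inequality, the hypothesis of Lemma 4 holds with probability at least $1-O(\xi^2)-o(1)$.

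If an output is within $O(\xi)$ of $\mathbb C\mathbf x_p$, its reshaping is within $O(\xi)$ of a rank-one matrix of norm one with left factor $\boldsymbol\beta_p$. Its leading left singular vector is then within $O(\xi)$ of $\mathbb C\boldsymbol\beta_p$. As the error never exceeds one,

$$
\mathbb E\operatorname{err}(\widehat{\mathbf B},\mathbf B')\le C\xi^2+o(1) \tag{14}
$$

for the representative $\mathbf B'$ of Section III-B. Taking $\xi$ small completes the proof. ∎

## Appendix F: Proof of Theorem 2

**Row phases and conjugation.** The added assumptions give $\nu\le\sqrt N\|\boldsymbol\Sigma\|=O(P/\sqrt N)$. Since $\operatorname{tr}\boldsymbol\Sigma\ge P/C_0$, the correlation $\varrho$ in Lemma 5 is positive. In the Gaussian limit, $H_{mn}$ equals $\varrho H^A_{mn}$ plus an independent circular Gaussian. Hence

$$
\mathbb E\,\operatorname{sgn}(H_{mn})\,\overline{\operatorname{sgn}(H^A_{mn})}=\varrho'>0,\qquad
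\mathbb E\,\overline{\operatorname{sgn}(H_{mn})}\;\overline{\operatorname{sgn}(H^A_{mn})}=0.
$$

Take either of the two corresponding $M\times M$ Hermitian matrices and subtract its limiting mean from every entry. The result $\boldsymbol\Delta$ has bounded entries. By Lemma 5, its four entries along a cycle with distinct vertices are asymptotically independent and centered. Thus $\mathbb E\operatorname{tr}\boldsymbol\Delta^4=o(M^4)$, and $\|\boldsymbol\Delta\|/M=o_{\mathbb P}(1)$.

By Lemma 2 and boundedness, $\|\operatorname{sgn}\widehat{\mathbf H}-\operatorname{sgn}\mathbf H'\|_{\mathsf F}/M=o_{\mathbb P}(1)$. The wrong orientation therefore gives $\|\mathbf Q\|/M=o_{\mathbb P}(1)$. In the correct orientation, $\mathbf B'=\operatorname{diag}(\boldsymbol\phi)\mathbf B$ and

$$
\|\mathbf Q-\varrho'\boldsymbol\phi\boldsymbol\phi^{\mathsf H}\|/M=o_{\mathbb P}(1).
$$

So Algorithm 2 chooses the correct orientation with probability tending to one. Its unit leading eigenvector approaches $\boldsymbol\phi/\sqrt M$ up to a common phase. Since $|\operatorname{sgn}a-b|\le2|a-b|$ when $|b|=1$, there is a unit scalar $\zeta$ with

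$$
M^{-1}\sum_m|\Psi_{mm}\phi_m-\zeta|^2=o_{\mathbb P}(1).
$$

The row energies $P^{-1}\sum_p|b_{mp}|^2$ have bounded second moments. The Cauchy–Schwarz inequality thus gives $\|\boldsymbol\Psi\mathbf B'-\zeta\mathbf B\|_{\mathsf F}^2/(MP)=o_{\mathbb P}(1)$.

Relabel the estimates by the best matching in (14), and put

$$
g_p=\frac{\operatorname{dist}(\mathbf b_p,\mathbb C\boldsymbol\Psi\widehat{\mathbf b}_p)}{t\sqrt N}.
$$

It follows from (14) and the last estimate that

$$
\mathbb E\,\frac1P\sum_p\min\{1,g_p\}\le C\xi/t+o(1). \tag{15}
$$

**Inversion of the network.** Let $\boldsymbol\Pi_t=\mathbf A_t^\dagger\mathbf A$ and $f_p=\|(\mathbf I-\boldsymbol\Pi_t)\mathbf d_p\|$. By unitary invariance,

$$
\mathbb Ef_p^2=1-\mathbb E\operatorname{rank}(\boldsymbol\Pi_t)/N.
$$

The singular values of $\mathbf A$ dominate those of a square submatrix of side $\min\{M,N\}$. By the quarter-circle law [19], the normalized singular values of a square Gaussian matrix have a limiting distribution with bounded density. At most a fraction $O(t)+o(1)$ of them, in expectation, are thus below the threshold. Hence

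$$
\mathbb Ef_p^2\le(1-M/N)_++Ct+o(1).
$$

Finally, $\|\mathbf A_t^\dagger\|\le1/(t\sqrt N)$ implies $\operatorname{dist}(\mathbf d_p,\mathbb C\widehat{\mathbf d}_p)\le\min\{1,f_p+g_p\}$. The square of this bound is at most $f_p^2+3\min\{1,g_p\}$. Together with (15),

$$
\mathbb E\operatorname{err}(\widehat{\mathbf D},\mathbf D)\le(1-M/N)_++Ct+C\xi/t+o(1).
$$

Choose $t=\sqrt\xi$ with $\xi$ sufficiently small. ∎
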